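# A Short Proof of Integrality for Convex Adversarial Collective Classification

Claude

*Autonomous unpublished manuscript*

# *Abstract*

Convex Adversarial Collective Classification (CACC) trains a relational classifier against an adversary who may flip a bounded number of binary attributes. Its main theorem asserts that, with two classes, the adversary's linear program has an integral optimum. The theorem is stated for all nonnegative weights, while its full proof considers only the learned weights. In this paper, we show that the statement for all nonnegative weights is false, even with one object and two attributes. We then give a short, elementary proof for the learned weights, valid for every graph, training set and budget. Unlike the original argument, our proof produces an integral solution that respects the budget. It also shows that two-class CACC learns the same weights as an ordinary associative Markov network with an added $\ell_\infty$ penalty.

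# Contents

1. Introduction
2. Background
3. Integrality at the Learned Weights
4. Results and Conclusion

Appendix A. Proofs of theorems

# Chapter 1

# Introduction

Linked objects, such as web pages or user accounts, are often best classified together. When their owners wish to avoid detection, the classifier must also withstand deliberate changes to their attributes. Torkamani and Lowd [1, 2] proposed CACC for this setting. They relax the adversary's choice to a linear program and place its dual inside a max-margin learning problem. Whether the relaxed adversary is stronger than the real one depends on whether this linear program has an integral optimum.

Torkamani's report [1], whose numbering we use in citations, addresses the question twice. Its Theorem 1 claims integrality for two classes and any nonnegative weights. Its Theorem 2, in the appendix, is proved starting from a property of the solution of the learning problem, so that proof concerns the learned weights. Both arguments replace the budget by a penalty and establish integrality of the penalized program. This leaves a gap: an integral optimum of the penalized program may overspend or underspend the budget.

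**The claim for all nonnegative weights is false, so it cannot be proved as stated.** We give a counterexample, and we prove the theorem for the learned weights, with the hard budget and no further assumptions. The main observation is that the learner never keeps an attribute weight larger than the adversary's average gain per unit of budget. As a result, we can round with one random threshold and then undo any excess flips without falling below the optimum. The proof uses no duality and no earlier integrality theorem.

Chapter 2 describes the model and earlier work. Chapter 3 presents the counterexample and the theorem. Chapter 4 gives their consequences for learning. Appendix A contains the complete proof.

# Chapter 2

# Background

## 2.1 Max-margin learning against an adversary

There are $N$ objects, indexed by $i$ and $l$ and joined by a set of edges $E$. Object $i$ has attributes $\hat x_{ij}\in\{0,1\}$. The indicator $\hat y_i^k$ equals 1 when its true class is $k\in\{1,2\}$. The vector $\mathbf w\ge0$ consists of attribute weights $w_j^k$ and edge weights $w_e^k$. The budget $D$ is a positive integer.

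The relaxed adversary chooses attributes and labels from

$$Q=\{(\mathbf x,\mathbf y):\ 0\le x_{ij}\le1,\ \ y_i^k\ge0,\ \ y_i^1+y_i^2=1\},$$

at a cost of

$$\Delta(\mathbf x)=\sum_{i,j}\big(x_{ij}+\hat x_{ij}-2x_{ij}\hat x_{ij}\big)=\|\mathbf x-\hat{\mathbf x}\|_1 .$$

Note that $\Delta$ is affine on $Q$. The adversary's linear program [1, Eq. 3.2] is

$$\begin{aligned}
\max\quad&\sum_{i,j,k}w_j^k(z_{ij}^k-\hat y_i^kx_{ij})+\sum_{(i,l)\in E,\,k}w_e^ky_{il}^k-\sum_{i,k}\hat y_i^ky_i^k\\
\text{s.t.}\quad&(\mathbf x,\mathbf y)\in Q;\quad\Delta(\mathbf x)\le D;\\
&z_{ij}^k\le x_{ij};\quad z_{ij}^k\le y_i^k;\quad y_{il}^k\le y_i^k;\quad y_{il}^k\le y_l^k .
\end{aligned}\tag{2.1}$$

Because $\mathbf w\ge0$, we may set each $z_{ij}^k$ and $y_{il}^k$ to the smaller of its two upper bounds. These values are integral whenever $\mathbf x$ and $\mathbf y$ are. The objective then becomes the concave function

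$$F_{\mathbf w}(\mathbf x,\mathbf y)=\sum_{i,j,k}w_j^ka_{ij}^k+\sum_{(i,l)\in E,\,k}w_e^k\min(y_i^k,y_l^k)-\sum_{i,k}\hat y_i^ky_i^k,\tag{2.2}$$

where, writing $r_+=\max(r,0)$,

$$a_{ij}^k=\min(x_{ij},y_i^k)-\hat y_i^kx_{ij}=
\begin{cases}-(x_{ij}-y_i^k)_+&\text{if }\hat y_i^k=1,\\ \min(x_{ij},y_i^k)&\text{if }\hat y_i^k=0.\end{cases}\tag{2.3}$$

Let $V_d(\mathbf w)$ be the maximum of $F_{\mathbf w}$ over the points of $Q$ with $\Delta(\mathbf x)\le d$. Thus $V_D$ is the value of Eq. 2.1, and $V_0$ is the value when no attribute may change.

For a constant $C>0$, the *learned weights* are the unique solution of the strongly convex problem

$$\min_{\mathbf w\ge0}\ \tfrac12\|\mathbf w\|^2+C\big(N-b(\mathbf w)+V_D(\mathbf w)\big).\tag{2.4}$$

Here $b(\mathbf w)=\sum_{(i,l)\in E,\,k}w_e^k\hat y_i^k\hat y_l^k$ is the edge score of the true labeling. This term appears in [1, Eq. 3.1] and is dropped in [1, Eq. 3.3]. Our results hold with or without it.

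## 2.2 Integrality and robustness

Without an adversary, Eq. 2.4 trains an associative Markov network (AMN). Taskar et al. [3] showed that the two-class AMN relaxation is integral. The appendix of [1] adapts their argument. It first shows that each attribute has positive learned weight for at most one class. It then recodes the attributes as additional labels and repeatedly shifts the fractional values until none remain. The first step is our Lemma 2(a), which we reprove using the same idea. We replace the remaining steps with threshold rounding, a standard technique that underlies the Lovász extension [4] and was applied to cut and labeling problems by Bertsimas et al. [5] and Kleinberg and Tardos [6].

Rounding alone does not handle a budget. Adding one constraint to a cut or submodular minimization problem can destroy integrality and make the problem NP-hard [7, 8]. For attacks on the edges of an AMN, Zhou and Vorobeychik [9] accordingly give approximation bounds. The work closest in spirit to ours is that of Meshi et al. [10]. They explain why training with a relaxation encourages it to be tight on the training data, and they show that tightness can still fail in general. We know of no earlier counterexample to Theorem 1 of [1], and no earlier proof that accounts for its budget.

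Robustness has also been identified with norm regularization by Xu et al. [11] and Livni et al. [12], and for structured prediction by Torkamani and Lowd [13]. Our Corollary 1 is a result of this kind. Here the robust and regularized objectives differ as functions, but they have the same minimizer.

# Chapter 3

# Integrality at the Learned Weights

We first show that nonnegativity of the weights is not enough.

*Proposition* 1. There is a two-class instance with $\mathbf w\ge0$ for which Eq. 2.1 has no integral optimum.

*Proof.* Take one object of class 1, no edges, two attributes $\hat{\mathbf x}=(1,1)$, and $D=1$. Let $w_1^1=w_2^1=1$, and let all other weights be zero. Dropping the object index and writing $y=y^1$, we have

$$F_{\mathbf w}=-(x_1-y)_+-(x_2-y)_+-y,$$

and the budget requires $x_1+x_2\ge1$. If $y=1$, the value is $-1$. If $y=0$, it is $-(x_1+x_2)\le-1$. However, the feasible point $x_1=x_2=y=\frac12$ has value $-\frac12$. □

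This example also shows where the Lagrangian argument of [1] fails. The optimal multiplier is $\frac12$, and $F_{\mathbf w}-\frac12\Delta$ has exactly two integral maximizers. One flips nothing and is suboptimal in Eq. 2.1. The other flips both attributes and is infeasible.

The weights in the example are wasteful, since halving them leaves $V_D$ unchanged. We call $\mathbf w\ge0$ *minimal* if every other vector $\mathbf w'$ with $0\le\mathbf w'\le\mathbf w$ and the same edge weights has $V_D(\mathbf w')>V_D(\mathbf w)$. The learned weights are minimal: a vector $\mathbf w'$ violating this condition would have a smaller norm, the same $b$, and no larger $V_D$, so it would do better in Eq. 2.4.

*Theorem* 1. With two classes, Eq. 2.1 has an integral optimum for every minimal $\mathbf w$. In particular, it has one at the learned weights.

*Proof Sketch.* Let $\mu=(V_D-V_0)/D$. By concavity, extra budget is worth at most $\mu$ per unit. This lets us lower any attribute weight above $\mu$ to $\mu$ without increasing $V_D$, so minimal weights are at most $\mu$. A point with $d$ flips therefore has value at most $V_0+\mu d$. Threshold rounding of an optimum gives integral points that meet this bound exactly, and one of them has value at least $V_D$. If it has more than $D$ flips, we undo the excess at a loss of at most $\mu$ each, which leaves at least $V_0+\mu D=V_D$. Appendix A gives the full proof. □

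The proof uses the learning problem only through minimality. It therefore applies to any regularizer that is strictly increasing in each attribute weight. It also applies unchanged to associative cliques $c$, which add terms $w_c^k\min_{i\in c}y_i^k$ with $w_c^k\ge0$ to Eq. 2.2.

One limitation is that minimality depends on the data and the budget. The theorem does not cover an attack on a different graph, or with a different budget, at test time.

# Chapter 4

# Results and Conclusion

## 4.1 Results and Discussion

### 4.1.1 Adversarial Regularization

Let $\lambda(\mathbf w)=\max_{j,k}w_j^k$ denote the largest attribute weight.

*Corollary* 1. With two classes, the learned weights are the unique solution of

$$\min_{\mathbf w\ge0}\ \tfrac12\|\mathbf w\|^2+C\big(N-b(\mathbf w)+V_0(\mathbf w)\big)+CD\,\lambda(\mathbf w).\tag{4.1}$$

*Proof.* Lemma 1(a) in Appendix A gives $V_D\le V_0+D\lambda$ for all $\mathbf w\ge0$. Lemma 2(b) gives the reverse inequality at the learned weights. Hence the objective of Eq. 4.1 is everywhere at least that of Eq. 2.4, and the two agree at the minimizer of Eq. 2.4. Uniqueness follows from strict convexity. □

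Two-class CACC can thus be trained by adding one variable, an upper bound on the attribute weights, to the ordinary AMN program.

### 4.1.2 Optimality of the Weights

By Theorem 1, the training loss that CACC reports is the exact worst-case margin loss of its weights against a binary adversary. The report [1] further claims that these weights are optimal against that adversary. This claim is false, because the relaxation can overestimate the loss of better weights.

Take the data of Proposition 1 with $C=2$. The objective of Eq. 4.1 is

$$\tfrac12\|\mathbf w\|^2+2\Big(1-\sum_j(w_j^1-w_j^2)\Big)_++2\lambda(\mathbf w).$$

It increases with the class-2 weights and the edge weights, so these are zero at the optimum. By uniqueness and symmetry, $w_1^1=w_2^1=\alpha$. Minimizing $\alpha^2+2(1-2\alpha)_++2\alpha$ shows that CACC learns $\alpha=\frac12$. Against a binary adversary, the objective is instead $\alpha^2+2(1-\alpha)_+$. This equals $\frac54$ at $\alpha=\frac12$, but only $1$ at $\alpha=1$.

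### 4.1.3 Arbitrary Weights

Unless P = NP, no efficiently solvable reformulation is exact for all nonnegative weights.

*Proposition* 2. For two classes and arbitrary $\mathbf w\ge0$, computing the best integral value of Eq. 2.1 is NP-hard.

*Proof.* We reduce from deciding whether a simple graph has a clique of size $D$, which is NP-complete [14]. Give each of the $N$ vertices true class 1 and a single attribute equal to 1. Set $w_1^1=N$, $w_e^2=1$, and the other weights to zero. For an integral point, let $S$ be the set of vertices labeled 2, and let $e(S)$ count the edges inside $S$. Then

$$N+F_{\mathbf w}=|S|+e(S)-N\sum_{i\in S}x_{i1}.$$

Removing an unflipped vertex from $S$ gains $N$ and loses at most $1+(N-1)$. We may therefore assume that every vertex of $S$ is flipped, so the maximum is $\max_{|S|\le D}\big(|S|+e(S)\big)$. This equals $D+\binom D2$ exactly when there is a clique of size $D$. □

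## 4.2 Conclusion

The adversary's linear program in two-class CACC can lack an integral optimum, but it always has one at the learned weights. Regularization removes every attribute weight that exceeds the adversary's average gain per flip, and a rounded solution can then be brought within the budget while retaining the optimal value. We leave open the complexity of learning weights that are exactly optimal against a binary adversary.

# Appendix A

# Proofs of theorems

Fix $\mathbf w\ge0$, and write $F$, $V_0$ and $V_D$ for the quantities at $\mathbf w$. Let

$$\lambda=\max_{j,k}w_j^k,\qquad\mu=\frac{V_D-V_0}{D}\ge0 .$$

*Lemma* 1. For points of $Q$:

(a) $|F(\mathbf x,\mathbf y)-F(\mathbf x',\mathbf y)|\le\lambda\|\mathbf x-\mathbf x'\|_1$.

(b) If $s\ge0$ and $\Delta(\mathbf x)\le D+s$, then $F(\mathbf x,\mathbf y)\le V_D+\mu s$.

*Proof.* (a) The variable $x_{ij}$ occurs only in $a_{ij}^1$ and $a_{ij}^2$. By Eq. 2.3, one of these has slopes in $[-1,0]$ and the other in $[0,1]$. The slopes of $F$ in $x_{ij}$ therefore lie in $[-\lambda,\lambda]$.

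(b) Let $(\hat{\mathbf x},\mathbf y_0)$ attain $V_0$. The point $\frac{D}{D+s}(\mathbf x,\mathbf y)+\frac{s}{D+s}(\hat{\mathbf x},\mathbf y_0)$ has cost at most $D$. Concavity gives $D\,F(\mathbf x,\mathbf y)+sV_0\le(D+s)V_D$, which rearranges to the claim. □

*Lemma* 2. If $\mathbf w$ is minimal, then (a) $\min(w_j^1,w_j^2)=0$ for every $j$, and (b) $\lambda\le\mu$.

*Proof.* (a) We have

$$a_{ij}^1+a_{ij}^2=\min(x_{ij},y_i^1)+\min(x_{ij},y_i^2)-x_{ij}\ge0,$$

since either one of the minima equals $x_{ij}$ or the two sum to 1. Subtracting $\min(w_j^1,w_j^2)$ from both weights therefore increases $F$ nowhere. By minimality, the amount subtracted is zero.

(b) Suppose that $w_j^k>\mu$, and let $\mathbf w'$ be $\mathbf w$ with this one weight lowered to $\mu$. Take any $(\mathbf x,\mathbf y)\in Q$ with $\Delta(\mathbf x)\le D$. For each $i$ with $\hat y_i^k=1$, lower $x_{ij}$ by $(x_{ij}-y_i^k)_+$. Call the result $\mathbf x'$, and let $s$ be the total decrease, so that $\Delta(\mathbf x')\le D+s$.

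We compare $F_{\mathbf w'}(\mathbf x,\mathbf y)$ with $F_{\mathbf w}(\mathbf x',\mathbf y)$. By (a), attribute $j$ has weight zero for the other class, so only the terms with this $j$ and $k$ can differ. By Eq. 2.3:

- The terms with $\hat y_i^k=1$ sum to $-\mu s$ in the first expression and to 0 in the second.
- Each term with $\hat y_i^k=0$ is $\mu\min(x_{ij},y_i^k)$ in the first, which is at most its value $w_j^k\min(x_{ij},y_i^k)$ in the second.

Together with Lemma 1(b), this gives

$$F_{\mathbf w'}(\mathbf x,\mathbf y)\le F_{\mathbf w}(\mathbf x',\mathbf y)-\mu s\le V_D .$$

Hence $V_D(\mathbf w')\le V_D(\mathbf w)$, contradicting minimality. □

*Theorem* 1 (restated). With two classes, Eq. 2.1 has an integral optimum for every minimal $\mathbf w$.

*Proof.* By Lemmas 1(a) and 2(b), every $(\mathbf X,\mathbf Y)\in Q$ satisfies

$$F(\mathbf X,\mathbf Y)\le F(\hat{\mathbf x},\mathbf Y)+\mu\Delta(\mathbf X)\le V_0+\mu\Delta(\mathbf X).\tag{A.1}$$

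By Lemma 2(a), we may apply Lemma 3 below to an optimum of Eq. 2.1. This gives a random integral point $(\mathbf X,\mathbf Y)$ with $\mathbb E\,F(\mathbf X,\mathbf Y)=V_D$. Since $\Delta$ is affine, we also have $\mathbb E\,\Delta(\mathbf X)\le D$. The left side of Eq. A.1 thus has mean $V_D$, and the right side has mean at most $V_0+\mu D=V_D$. So Eq. A.1 holds with equality for every outcome of positive probability.

Choose such an outcome with $F(\mathbf X,\mathbf Y)\ge V_D$. If $\Delta(\mathbf X)\le D$, it is an integral optimum. Otherwise, restore any $\Delta(\mathbf X)-D$ of the flipped attributes to their true values. The new point is integral and has cost $D$. By Lemmas 1(a) and 2(b), its value is at least

$$V_0+\mu\Delta(\mathbf X)-\mu\big(\Delta(\mathbf X)-D\big)=V_D .\qquad\square$$

*Lemma* 3. Suppose that $\min(w_j^1,w_j^2)=0$ for every $j$. For each $(\mathbf x,\mathbf y)\in Q$, there is a random integral point $(\mathbf X,\mathbf Y)\in Q$ with mean $(\mathbf x,\mathbf y)$ and $\mathbb E\,F(\mathbf X,\mathbf Y)=F(\mathbf x,\mathbf y)$.

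*Proof.* For each $j$, choose a class $k(j)$ such that $w_j^k=0$ for $k\ne k(j)$. Draw $t_1$ uniformly from $(0,1)$ and let $t_2=1-t_1$. With $I(\cdot)$ the indicator function, set

$$Y_i^k=I(y_i^k>t_k),\qquad X_{ij}=I(x_{ij}>t_{k(j)}).$$

Then $Y_i^1+Y_i^2=1$ with probability one. Each $t_k$ is uniform, so the mean is $(\mathbf x,\mathbf y)$, and the linear terms of $F$ keep their values in expectation. In every minimum that has nonzero weight, both arguments $u,v$ are rounded with the same threshold $t_k$. The rounded minimum is therefore $I(\min(u,v)>t_k)$, whose mean is $\min(u,v)$. □

Under its hypothesis, Lemma 3 alone shows that $F$ plus any affine function has an integral maximizer on $Q$. It therefore also proves integrality of the penalized program [1, Eq. A.1], which is the conclusion that the appendix of [1] reaches by recoding and repeated shifting.

# Bibliography

[1] M. A. Torkamani. *Convex Adversarial Collective Classification.* Directed research project report, supervised by D. Lowd, University of Oregon, March 2013.

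[2] M. A. Torkamani and D. Lowd. Convex adversarial collective classification. In *Proceedings of the 30th International Conference on Machine Learning*, PMLR 28(1):642–650, 2013.

[3] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *Proceedings of the 21st International Conference on Machine Learning*, 2004.

[4] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[5] D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

[6] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[7] K. Nagano, Y. Kawahara, and K. Aihara. Size-constrained submodular minimization through minimum norm base. In *Proceedings of the 28th International Conference on Machine Learning*, 2011.

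[8] H. Aissi and A. R. Mahjoub. On the minimum $s$–$t$ cut problem with budget constraints. *Mathematical Programming*, 2023. doi:10.1007/s10107-023-01987-9.

[9] K. Zhou and Y. Vorobeychik. Robust collective classification against structural attacks. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, PMLR 124:250–259, 2020.

[10] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. arXiv:1511.01419, 2015.

[11] H. Xu, C. Caramanis, and S. Mannor. Robustness and regularization of support vector machines. *Journal of Machine Learning Research*, 10:1485–1510, 2009.

[12] R. Livni, K. Crammer, and A. Globerson. A simple geometric interpretation of SVM using stochastic adversaries. In *Proceedings of the 15th International Conference on Artificial Intelligence and Statistics*, pages 722–730, 2012.

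[13] M. A. Torkamani and D. Lowd. On robustness and regularization of structural support vector machines. In *Proceedings of the 31st International Conference on Machine Learning*, PMLR 32(2):577–585, 2014.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.
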